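# Minimax Estimation Error Bounds for Semi-Supervised Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised ordinal regression, a predictor of one of $K$ ordered classes is trained on $n_{\rm L}$ labeled and $n_{\rm U}$ unlabeled examples. Tsuchiya, Charoenphakdee, Sato and Sugiyama gave an unbiased risk estimator for this problem and bounded the estimation error of its minimizer. Their bound grows polynomially in $K$, decays as $n_{\rm L}^{-1/2}$, and shows no gain from unlabeled data. We first sharpen it for the same estimator and any bounded class of decision functions. The dependence on $K$ becomes linear for the all threshold and least-squares losses, and disappears for the immediate threshold loss. We then prove faster rates for convex classes, and show that for linear models with logistic-type losses they are minimax optimal jointly in $n_{\rm L}$, $n_{\rm U}$, $K$ and the dimension, with no logarithmic gap. Under the immediate threshold loss, learning the thresholds costs exactly $\min\{K/n_{\rm L},n_{\rm L}^{-3/4}\}$. Under the all threshold loss in high dimension, unlabeled data reduce the minimax error by a factor $K/\tau$ when the labels have standard deviation at most $\tau\in[K/\sqrt{n_{\rm L}},K]$.

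## 1 Introduction

Many prediction problems have finitely many labels that carry an order. A product rating has a handful of levels, while an age in years or an examination score has about a hundred. A finer scale leaves fewer labeled examples in each class. It is therefore important to know how the error of a learner depends on the number of classes $K$, and whether unlabeled data can compensate.

For supervised ordinal regression, generalization bounds were obtained by Lin and Li (2006), Li and Lin (2006) and Agarwal (2008). Garg and Manwani (2019) added up Rademacher bounds over $K-1$ binary problems, an argument that already gives an essentially linear dependence on $K$ for the supervised all threshold loss. In the semi-supervised setting, Tsuchiya et al. (2019) extended the risk rewriting of Sakai et al. (2017) to the all threshold (AT), immediate threshold (IT) and least-squares (LS) losses. Their main result is an estimation error bound (their Theorem 9 and Corollary 11), proved one class at a time. Hirose et al. (2026) minimized the variance over a larger family of multiclass risk estimators. Their generalization bound takes $n_{\rm U}\to\infty$, has a leading term of square-root order, and has constants that grow with the number of classes. To our knowledge, no earlier work gives matching upper and lower bounds in $K$ for the AT or IT estimation error, with or without unlabeled data.

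This paper gives such bounds; Table 1 summarizes them. We use the order of the thresholds to treat all classes at once, which improves the theorem of Tsuchiya et al. without changing their estimator. We then localize the analysis and prove lower bounds for every learner that outputs a member of the model class, even if it knows the class priors.

**Table 1.** Estimation error for $b$-dimensional linear models with fixed Euclidean norm bounds, where $n=n_{\rm L}\le n_{\rm U}$. The first two columns are high-probability bounds for balanced classes. The last is the minimax expected error over all distributions, for losses such as the logistic loss.

| Loss | Tsuchiya et al., best mixing weight | Corollary 3 | Theorem 6 (exact order) |
|---|---|---|---|
| AT | $\sqrt{K^3\ln K/n}$ | $K/\sqrt n$ | $K\min\{b/n,n^{-1/2}\}$ |
| IT | $\sqrt{K\ln K/n}$ | $1/\sqrt n$ | $\min\{b/n,n^{-1/2}\}+\min\{K/n,n^{-3/4}\}$ |
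| LS | $\sqrt{K^4\ln K/n}$ | $K/\sqrt n$ | not treated |

Several ingredients are borrowed. We use localization (Bartlett et al., 2005) in the offset form of Liang et al. (2015). The transition from $b/n$ to $n^{-1/2}$ is known for bounded linear regression (Shamir, 2015), which is why we do not study minimax rates for LS. Our lower bound for the thresholds embeds a form of isotonic regression, whose usual rate is $n^{-2/3}$ (Zhang, 2002).

## 2 Preliminaries

This section recalls the losses and estimators that we analyze.

### 2.1 Ordinal Regression and Its Surrogate Losses

Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$ and $K\ge2$, and let $\pi_y=P(Y=y)$. A model is a pair $g=(f,\theta)\in\mathcal G=\mathcal F\times\Theta$ consisting of a decision function and thresholds $\theta_1\le\dots\le\theta_{K-1}$. It predicts $1+\sum_j\mathbb 1[f(x)>\theta_j]$. With $\alpha_j=\theta_j-f(x)$ and a binary surrogate loss $\ell$, the three losses are

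$$
\psi_g(x,y)=\begin{cases}
\sum_{j<y}\ell(-\alpha_j)+\sum_{j\ge y}\ell(\alpha_j)&\text{(AT)},\\
\mathbb 1[y>1]\,\ell(-\alpha_{y-1})+\mathbb 1[y<K]\,\ell(\alpha_y)&\text{(IT)},\\
(y+\alpha_1-3/2)^2,\quad\theta_1\text{ fixed}&\text{(LS)}.
\end{cases}
$$

The surrogate risk is $\mathcal S(g)=P\psi_g$. We assume $|f|\le B$ on $\mathcal F$ and put $T=\sup_{\theta\in\Theta}\|\theta\|_\infty\in[0,\infty]$. For $p\in[1,\infty]$, let $\Theta_p$ be the set of ordered vectors with $\|\theta\|_p\le C_\theta$. Tsuchiya et al. use $\Theta_2$.

The $\sigma_i$ are independent uniform signs, and $\mathfrak R(\mathcal F;n)=\mathbb E\sup_f\frac1n\sum_{i\le n}\sigma_if(X_i)$. All suprema are assumed measurable. For *linear models* we identify an input with its feature vector:

$$
\mathcal X=\{x\in\mathbb R^b:\|x\|\le C_\phi\},\qquad \mathcal F=\{x\mapsto w^\top x:\|w\|\le C_w\},\qquad B=C_wC_\phi .
$$

### 2.2 Semi-Supervised Risk Estimators

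We observe $n_{\rm L}$ i.i.d. pairs $(x_i,y_i)$, of which $n_y$ have label $y$, and an independent sample of $n_{\rm U}$ i.i.d. inputs. Their empirical measures are $P_{\rm L}$ and $P_{\rm U}$, and $N=n_{\rm L}+n_{\rm U}$. Fix $k\in\mathcal Y$ and $\gamma\in[0,1]$, and put $\zeta_g(x,y)=\psi_g(x,y)-\psi_g(x,k)$. The estimator of Tsuchiya et al. is

$$
\widehat{\mathcal S}(g)=\gamma\Big[\sum_{i=1}^{n_{\rm L}}\frac{\pi_{y_i}}{n_{y_i}}\zeta_g(x_i,y_i)+P_{\rm U}\psi_g(\cdot,k)\Big]+(1-\gamma)P_{\rm L}\psi_g. \tag{1}
$$

We regard it as defined when every class $y\ne k$ with $\pi_y>0$ is observed. Replacing $\pi_y$ by $n_y/n_{\rm L}$ gives the *plug-in version*

$$
\widetilde{\mathcal S}(g)=P_{\rm L}\psi_g+\gamma(P_{\rm U}-P_{\rm L})\psi_g(\cdot,k). \tag{2}
$$

This version is unbiased and allows empty classes. It is the prediction-powered objective of Angelopoulos et al. (2023) with the constant pseudo-label $k$. Throughout, terms with coefficient zero are omitted.

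## 3 Theoretical Analysis

We first bound the estimation error for general decision functions, then localize the bound, and finally show that the result is optimal for linear models.

### 3.1 Estimation Error Bound

Let $D=\min\{B,T\}$ if $\ell$ is convex, and $D=T$ otherwise. The following lemma shows that the number of thresholds does not affect the Rademacher complexity. For a convex loss, after centering, their size does not matter either.

**Lemma 1 (Contraction with ordered thresholds).** *Fix points $(x_i,y_i)_{i\le n}$ and $a\in[0,\infty)^n$, and let $Q(a)=\mathbb E_\sigma\sup_f\sum_i\sigma_ia_if(x_i)$. Let $\vartheta$ range over the nondecreasing maps $\mathcal Y\to\mathbb R$ with $|\vartheta|\le T$. If $\ell,\ell_1,\dots,\ell_n$ are $\rho$-Lipschitz, then*

$$
\mathbb E_\sigma\sup_{f,\vartheta}\sum_i\sigma_ia_i\,\ell_i(\vartheta(y_i)-f(x_i))\le\rho\big(Q(a)+2T\|a\|\big), \tag{3}
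$$

$$
\mathbb E_\sigma\sup_{f,\vartheta}\sum_i\sigma_ia_i\big[\ell(\vartheta(y_i)-f(x_i))-\ell(\vartheta(y_i))\big]\le\rho\big(Q(a)+4D\|a\|\big). \tag{4}
$$

To state one bound for all three losses, define

$$
(\Lambda,d(y))=\begin{cases}
(K-1,\ |y-k|)&\text{(AT)},\\
(2,\ 2\cdot\mathbb 1[y\ne k])&\text{(IT)},\\
\big(2B+2\max_{y'}|y'+\theta_1-3/2|,\ |y-k|\big)&\text{(LS)}.
\end{cases}
$$

For LS we set $\rho=1$ and $T=D=0$. With $a_i=\pi_{y_i}d(y_i)/n_{y_i}$, let

$$
R_{\rm L}=\mathbb E[Q(a)\mid y_1,\dots,y_{n_{\rm L}}],\qquad V=\|a\|^2=\sum_{y:\,n_y>0}\frac{\pi_y^2d(y)^2}{n_y}.
$$

**Theorem 2 (General decision functions).** *For AT and IT, let $\ell$ be $\rho$-Lipschitz. Fix $g^*\in\mathcal G$ and $\delta\in(0,1]$, and put $t=\ln(3/\delta)$. With probability at least $1-\delta$, if (1) is defined, every $\hat g\in\mathcal G$ with $\widehat{\mathcal S}(\hat g)\le\widehat{\mathcal S}(g^*)$ satisfies*

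$$
\begin{aligned}
\mathcal S(\hat g)-\mathcal S(g^*)\le{}&4\gamma\rho\Big[R_{\rm L}+4(B+D)\sqrt{Vt}\Big]+2\gamma\rho\Lambda\Big[\mathfrak R(\mathcal F;n_{\rm U})+4(B+D)\sqrt{t/n_{\rm U}}\Big]\\
&+2(1-\gamma)\rho\Lambda\Big[\mathfrak R(\mathcal F;n_{\rm L})+4(B+T)\sqrt{t/n_{\rm L}}\Big].
\end{aligned}
$$

The earlier bound adds the errors $\pi_y/\sqrt{n_y}$ of the classes, whereas $V$ adds their squares. We need no upper bound on the loss. If $\gamma=1$ and $\ell$ is convex, the thresholds may be unbounded.

**Corollary 3.** *Suppose also that $n_{\rm L}\pi_y\ge8\ln(K/\delta)$ for each $y\ne k$ with $\pi_y>0$. With probability at least $1-3\delta$, (1) is defined and, for a universal constant $C$,*

$$
\mathcal S(\hat g)-\mathcal S(g^*)\le C\rho\Lambda\Big[\mathfrak R(\mathcal F;n_{\rm L})+\gamma\mathfrak R(\mathcal F;n_{\rm U})+(B+T)\sqrt t\Big(\frac1{\sqrt{n_{\rm L}}}+\frac\gamma{\sqrt{n_{\rm U}}}\Big)\Big].
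$$

*For linear models, on the same event,*

$$
\mathcal S(\hat g)-\mathcal S(g^*)\le30\rho(B+T)\sqrt t\,\Big[\gamma\sqrt{\frac{\mathbb E\,d(Y)^2}{n_{\rm L}}}+\frac{\gamma\Lambda}{\sqrt{n_{\rm U}}}+\frac{(1-\gamma)\Lambda}{\sqrt{n_{\rm L}}}\Big].
$$

Appendix B proves these three statements.

### 3.2 Localized Estimation Error Bound

When the loss has curvature, a smaller complexity measure suffices. We use the offset complexity of Liang et al. (2015), with an intercept added to the class.

**Definition 4.** For $H\subset\mathbb R^m$, let $\mathfrak O(H)=\mathbb E\sup_{h\in H}(\langle\sigma,h\rangle-\|h\|^2)$. Define

$$
\mathfrak L(\mathcal F;n)=\frac1n\max_{m\le n}\ \sup_{x_1,\dots,x_m}\mathfrak O\big(\{(f(x_i)-f'(x_i)+c)_{i\le m}:f,f'\in\mathcal F,\ c\in\mathbb R\}\big).
$$

We also write

$$
\tau_k^2=\mathbb E(Y-k)^2,\qquad R_k=\mathbb E\sup_f\frac1{n_{\rm L}}\sum_i\sigma_i|y_i-k|f(x_i),\qquad\beta=\frac p{3p+2},
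$$

with $\beta=1/3$ for $p=\infty$.

**Theorem 5 (Convex classes).** *Let $\mathcal F$ be convex, $\Theta=\Theta_p$, and $\ell\in C^2(\mathbb R)$ with $\ell''>0$. Let $g^*$ minimize $\mathcal S$ and $\tilde g$ minimize (2) over $\mathcal G$. There is a constant $C=C(\ell,B,C_\theta)$ such that $\mathbb E\,\mathcal S(\tilde g)-\mathcal S(g^*)$ is at most*

$$
C\Big[\min\Big\{K\mathfrak L(\mathcal F;n_{\rm L}),\,R_k+\frac{\tau_k}{\sqrt{n_{\rm L}}}\Big\}+(1-\gamma)K\mathfrak L(\mathcal F;n_{\rm L})+\gamma K\mathfrak L(\mathcal F;n_{\rm U})\Big]\quad\text{(AT)},
$$

$$
C\Big[\mathfrak L(\mathcal F;n_{\rm L})+n_{\rm L}^{\beta-1}+\gamma\sum_{n\in\{n_{\rm L},n_{\rm U}\}}\big(\mathfrak R(\mathcal F;n)+n^{-1/2}\big)\Big]\quad\text{(IT)}.
$$

Appendix C contains the proof. The theorem makes no assumption on $P$. In particular, the model may be misspecified and $K$ may exceed $n_{\rm L}$.

### 3.3 Minimax Optimality

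We now turn to linear models with $\Theta=\Theta_p$. A *learner* is a possibly randomized map from the two samples and the true priors $\pi$ to $\mathcal G$. Its error is $\mathbb E\,\mathcal S(\hat g)-\min_{\mathcal G}\mathcal S$. Let $\mathfrak M_{\rm IT}$ be the minimax error for IT over all $P$. Let $\mathfrak M_{\rm AT}(\tau)$ be the minimax error for AT over all $P$ with $\operatorname{Var}Y\le\tau^2$. The choice $\tau=K$ includes every distribution.

**Theorem 6 (Minimax rates).** *Let $\ell\in C^2(\mathbb R)$ satisfy $\ell'<0<\ell''$, as the logistic and exponential losses do. For all $K\ge2$, $b,n_{\rm L}\ge1$, $n_{\rm U}\ge0$, $p\in[1,\infty]$ and $K/\sqrt{n_{\rm L}}\le\tau\le K$,*

$$
\mathfrak M_{\rm AT}(\tau)\asymp\min\Big\{\frac{Kb}{n_{\rm L}},\frac\tau{\sqrt{n_{\rm L}}}\Big\}+K\min\Big\{\frac bN,\frac1{\sqrt N}\Big\}, \tag{5}
$$

$$
\mathfrak M_{\rm IT}\asymp\min\Big\{\frac b{n_{\rm L}},\frac1{\sqrt{n_{\rm L}}}\Big\}+\min\Big\{\frac K{n_{\rm L}},\,n_{\rm L}^{-\frac{2p+2}{3p+2}}\Big\}. \tag{6}
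$$

*The implied constants depend only on $\ell,C_w,C_\phi,C_\theta$. Minimizing (2) attains (5) when $\gamma=n_{\rm U}/N$ and $k$ is an integer nearest to $\mathbb EY$. It attains (6) when $\gamma=0$.*

Appendix D contains the proof. The theorem has three consequences.

First, for these losses the order $n_{\rm L}^{-1/2}$ is optimal only when $b\gtrsim\sqrt{n_{\rm L}}$. In that regime, the worst-case dependence on $K$ in Corollary 3 is optimal for AT and IT.

Second, the cost of the IT thresholds stops growing at $K\asymp n_{\rm L}^\beta$. It is then $n_{\rm L}^{-3/4}$ for $\Theta_2$ and $n_{\rm L}^{-2/3}$ for $\Theta_\infty$.

Third, unlabeled data do not change the worst-case rate over all distributions, but they do help AT when the labels are concentrated. If $b\ge\sqrt{n_{\rm L}}$, every supervised learner has worst-case error of order at least $K/\sqrt{n_{\rm L}}$ over $\{\operatorname{Var}Y\le\tau^2\}$. With $n_{\rm U}\ge(K/\tau)^2n_{\rm L}$, the minimizer of (2) achieves $\tau/\sqrt{n_{\rm L}}$.

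## 4 Practical Implementation

The bounds suggest how to choose $k$ and $\gamma$. Tsuchiya et al. proposed removing either the rarest or the most frequent class. For AT and LS, Corollary 3 instead favors the class nearest the mean label. For IT we have $\mathbb E\,d(Y)^2=4(1-\pi_k)$, which supports their second proposal.

For AT, $\gamma=n_{\rm U}/N$ is rate optimal without tuning. For IT, Theorem 5 shows that every $\gamma\le n_{\rm U}/N$ is rate optimal when $b\ge\sqrt{n_{\rm L}}$. We do not claim that a fixed $\gamma>0$ is optimal for IT in lower dimension.

## 5 Conclusions

We sharpened the estimation error bound for semi-supervised ordinal regression and determined the minimax rates of the AT and IT losses for linear models. Theorems 5 and 6 concern expected error, and their constants are not optimized in the norm bounds; for the logistic loss they can be exponential in those bounds. The lower bounds concern learners with output in $\mathcal G$ and range over all bounded feature distributions. We leave open the rates when a constant feature of prescribed size is imposed, and the range $\tau<K/\sqrt{n_{\rm L}}$.

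## Appendix A. Technical Lemmas

Besides symmetrization and the inequalities of Lévy and Chernoff, we use the following known results. Here $\mathcal N$ denotes the covering number with arbitrary centers.

**(F1) Contraction** (Meir and Zhang, 2003). If $|u_i(s)-u_i(s')|\le|v_i(s)-v_i(s')|$ for all $i,s,s'$, then for every function $c$,
$$\mathbb E\sup_s\Big[c(s)+\sum_i\sigma_iu_i(s)\Big]\le\mathbb E\sup_s\Big[c(s)+\sum_i\sigma_iv_i(s)\Big].$$
In particular, $Q(a)$ is nondecreasing in each $a_i$.

**(F2) McDiarmid's inequality.** A function of independent variables with bounded differences $c_i$ exceeds its mean by more than $(t\sum_ic_i^2/2)^{1/2}$ with probability at most $e^{-t}$.

**(F3) Chaining and concentration** (Boucheron et al., 2013). For bounded $H\subset\mathbb R^n$, the variable $W=\sup_{h\in H}\langle\sigma,h\rangle$ satisfies $\mathbb EW\le C\int_0^{\operatorname{diam}H}\sqrt{\ln\mathcal N(H,\varepsilon)}\,d\varepsilon$. If $\|h\|\le r$ on $H$, then $\Pr(W>\mathbb EW+s)\le e^{-s^2/(8r^2)}$ for $s>0$.

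**(F4) Monotone functions** (van der Vaart and Wellner, 1996, Theorem 2.7.5). For every probability measure $\mu$, the nondecreasing functions $\mathbb R\to[-R,R]$ have $L^2(\mu)$ entropy at most $CR/\varepsilon$ at scale $\varepsilon$.

**(F5) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Let the law of the data be indexed by $v\in\{\pm1\}^s$, with Kullback–Leibler divergence at most $1/2$ between indices that differ in one coordinate. If $|z_r(1)-z_r(-1)|\ge\Delta$ for all $r$, then every estimator satisfies $\max_v\mathbb E_v\frac1s\sum_r(\hat z_r-z_r(v_r))^2\ge\Delta^2/16$.

When applying (F5), we use that two laws on $\{\pm1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ have divergence at most $(\mu-\mu')^2/(1-\mu'^2)\le2(\mu-\mu')^2$.

## Appendix B. Proofs of Lemma 1, Theorem 2 and Corollary 3

**Proof of Lemma 1.** For $T<\infty$, write $\vartheta(y)=-T+\int_{-T}^T\mathbb 1[\vartheta(y)>u]\,du$. Each set $\{\vartheta>u\}$ has the form $\{y\ge j\}$. Lévy's inequality therefore gives

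$$
\mathbb E\sup_\vartheta\sum_i\sigma_ia_i\vartheta(y_i)\le2T\,\mathbb E\max_{j\le K+1}\sum_{i:\,y_i\ge j}\sigma_ia_i\le4T\,\mathbb E\Big(\sum_i\sigma_ia_i\Big)_+\le2T\|a\|.
$$

Together with (F1), this proves (3). Applying (3) once to $\mathcal F$ and once to $\{0\}$ proves (4) with $T$ in place of $D$.

Now let $\ell$ be convex and $T$ arbitrary. Put $c=(\ell'(\infty)+\ell'(-\infty))/2$, and let $\nu$ be half the Stieltjes measure of the right derivative $\ell'$. Then $|c|+\nu(\mathbb R)\le\rho$, and $\ell'(z)=c+\int\operatorname{sign}(z-u)\,\nu(du)$ almost everywhere. Integrating,

$$
\ell(\vartheta-f)-\ell(\vartheta)=-cf+\int\big(|\vartheta-u-f|-|\vartheta-u|\big)\,\nu(du).
$$

Since $|f|\le B$, the integrand is unchanged when $\vartheta-u$ is clipped to $[-B,B]$. Clipping preserves monotonicity. For each $u$, the case already proved, with loss $|\cdot|$ and threshold bound $B$, bounds the expected supremum for the integrand by $Q(a)+4B\|a\|$. The linear term contributes $|c|Q(a)$. Moving the supremum inside the integral proves (4) with $B$ in place of $D$. ∎

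**Proof of Theorem 2.** The estimation error is at most
$$\sup_g\big[(\mathcal S-\widehat{\mathcal S})(g)-(\mathcal S-\widehat{\mathcal S})(g^*)\big]\le\gamma Z_1+\gamma Z_2+(1-\gamma)Z_3,$$
where $Z_1,Z_2,Z_3$ are the corresponding suprema for the three terms of (1). Functions of $(\theta,y)$ alone cancel in $Z_1$ and $Z_2$. In these two terms we may thus replace $\psi_g$ by $\bar\psi_g=\psi_{(f,\theta)}-\psi_{(0,\theta)}$, and $\zeta_g$ by the analogous $\bar\zeta_g$.

*The term $Z_1$.* Condition on labels for which (1) is defined. The inputs remain independent, so symmetrization gives

$$
\mathbb E[Z_1\mid\text{labels}]\le2\,\mathbb E\Big[\sup_g\sum_i\sigma_i\frac{\pi_{y_i}}{n_{y_i}}\bar\zeta_g(x_i,y_i)\,\Big|\,\text{labels}\Big].
$$

We claim that the expectation on the right is at most $2\rho(R_{\rm L}+4D\sqrt V)$.

For AT, let $\chi(z)=\ell(-z)-\ell(z)$ and $j(u,y)=\min\{\lfloor k+u(y-k)\rfloor,K-1\}$. Then

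$$
\zeta_g(x,y)=\sum_j\big(\mathbb 1[y>j]-\mathbb 1[k>j]\big)\chi(\alpha_j)=(y-k)\int_0^1\chi\big(\theta_{j(u,y)}-f(x)\big)\,du. \tag{7}
$$

For each $u$, the map $y\mapsto\theta_{j(u,y)}$ is nondecreasing. Absorb the sign of $y_i-k$ into $\sigma_i$, and apply (4) to the two parts of $\chi$ under the integral.

For IT, $\bar\zeta_g$ is a signed sum of four centered losses. Their threshold maps are $\theta_{\max\{y-1,1\}}$, $\theta_{\min\{y,K-1\}}$ and two constants. Each has weights in $[0,a_i/2]$, so (4) and (F1) give the claim.

For LS, $\bar\zeta_g=-2(y-k)f(x)$, and the claim is immediate.

In every case $|\bar\zeta_g|\le2\rho Bd(y)$, so $Z_1$ has bounded differences $8\rho Ba_i$.

*The term $Z_2$.* For AT and IT, $\bar\psi_g(\cdot,k)$ is a sum of at most $\Lambda$ centered losses. For LS, it is $\Lambda$-Lipschitz in $f$. Symmetrization with (4) or (F1) gives $\mathbb EZ_2\le2\rho\Lambda(\mathfrak R(\mathcal F;n_{\rm U})+4D/\sqrt{n_{\rm U}})$. The bounded differences are $4\rho\Lambda B/n_{\rm U}$.

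*The term $Z_3$.* Using (3) in the same way gives $\mathbb EZ_3\le2\rho\Lambda(\mathfrak R(\mathcal F;n_{\rm L})+2T/\sqrt{n_{\rm L}})$. Since $|\psi_g-\psi_{g^*}|\le2\rho\Lambda(B+T)$, the bounded differences are $4\rho\Lambda(B+T)/n_{\rm L}$.

Apply (F2) to each term, conditionally for $Z_1$. A union bound and $t\ge1$ finish the proof. ∎

**Proof of Corollary 3.** Chernoff's bound gives $\Pr(n_y<n_{\rm L}\pi_y/2)\le e^{-n_{\rm L}\pi_y/8}$. Hence, with probability at least $1-\delta$, we have $n_y\ge n_{\rm L}\pi_y/2$ for all $y\ne k$. On this event, $V\le2\,\mathbb E\,d(Y)^2/n_{\rm L}$ and $a_i\le2\Lambda/n_{\rm L}$.

By (F1), $R_{\rm L}\le2\Lambda\,\mathbb E[\sup_f\frac1{n_{\rm L}}\sum_i\sigma_if(x_i)\mid\text{labels}]$. This conditional expectation has mean $\mathfrak R(\mathcal F;n_{\rm L})$ and bounded differences $2B/n_{\rm L}$ in the labels. Theorem 2 and (F2) give the first bound. For linear models, Cauchy–Schwarz gives $R_{\rm L}\le B\sqrt V$ and $\mathfrak R(\mathcal F;n)\le B/\sqrt n$, which yields the second. ∎

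## Appendix C. Analysis of Localized Bounds (Proof of Theorem 5)

We need three lemmas. The first adapts the symmetrization of Liang et al. (2015).

**Lemma 7.** *Let $\mathcal H$ be a convex class of functions bounded by $M$, with $0\in\mathcal H$. Let $\varphi(z,\cdot)$ be $L$-Lipschitz and $\lambda>0$. For the empirical measure $P_n$ of an i.i.d. sample,*

$$
\mathbb E\sup_{h\in\mathcal H}\big[(P-P_n)\varphi(\cdot,h(\cdot))-\lambda Ph^2\big]\le\frac{C(L,M,\lambda)}n\sup_{z_1,\dots,z_n}\mathfrak O(\mathcal H|_{z_1,\dots,z_n}).
$$

*Proof.* Put $\tilde\varphi(z,s)=\varphi(z,s)-\lambda s^2/2$. On $[-M,M]$ it is Lipschitz with constant $L'=L+\lambda M+\lambda$. The bracket equals $(P-P_n)\tilde\varphi(\cdot,h)-\frac\lambda2(P+P_n)h^2$. Introduce a ghost sample. The quadratic term is invariant under exchanging a point with its ghost, so symmetrization and (F1) give the upper bound

$$
\frac2n\,\mathbb E\sup_h\sum_i\Big[L'\sigma_ih(z_i)-\frac\lambda2h(z_i)^2\Big].
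$$

Let $c=\lambda/(2L')\le1$. The result follows from $\langle\sigma,h\rangle-c\|h\|^2=c^{-1}(\langle\sigma,ch\rangle-\|ch\|^2)$ and $ch\in\mathcal H$. ∎

**Lemma 8 (Entropy of ordered thresholds).** *Let $q=p/(p+1)$, with $q=1$ for $p=\infty$. For every probability measure $\mu$ on $\{1,\dots,K-1\}$ and every $\varepsilon>0$,*
$$\ln\mathcal N(\Theta_p,L^2(\mu),\varepsilon)\le C(C_\theta/\varepsilon)^q,$$
*where $C$ is universal.*

*Proof.* By scaling, take $C_\theta=1$. One ball of radius $1$ covers $\Theta_p$, so it suffices to construct a cover of radius $2\varepsilon$ for $\varepsilon<1$. Put $M=\lceil\varepsilon^{-q}\rceil$, so that $M^{-1/p}\le M\varepsilon$.

Call $\min\{j,K-j\}$ the *depth* of $j$. Since $\theta$ is ordered, at least that many coordinates have magnitude at least $|\theta_j|$. Hence $|\theta_j|\le\operatorname{depth}(j)^{-1/p}$. The coordinates of depth at least $M$ are thus monotone and bounded by $M\varepsilon$. By (F4), their entropy at scale $\varepsilon$ is at most $CM$.

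For each power of two $L<M$, consider the coordinates with depth in $[L,\min\{2L,M\})$. There are at most $2L$ of them, and they are bounded by $L^{-1/p}\le M^2\varepsilon/L$. Round them toward zero to multiples of $\varepsilon$. The result is a nondecreasing sequence with at most $3M^2/L$ possible values. By $\binom nm\le(en/m)^m$, there are at most $(7M^2/L^2)^{2L}$ such sequences. Finally, $\sum_L2L\ln(7M^2/L^2)\le CM$. The product of all these covers has radius at most $2\varepsilon$ and entropy at most $CM\le2C\varepsilon^{-q}$. ∎

The third lemma is a covering argument that separates the decision function from the thresholds.

**Lemma 9.** *Let $A,U\subset\mathbb R^m$ be convex sets containing $0$, and let $r\ge1$. If $\mathfrak O(A-A)\le r^2$ and $\int_0^r\sqrt{\ln\mathcal N(U,\varepsilon)}\,d\varepsilon\le C_1r^2$, then $\mathfrak O(A+U)\le Cr^2$, where $C$ depends only on $C_1$.*

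*Proof.* Take a minimal $r$-cover $u_1,\dots,u_J$ of $U$. The integral bound implies $\ln J\le C_1^2r^2$. Let
$$H_j=\{a+u:a\in A,\ u\in U,\ \|a+u\|\le r,\ \|u-u_j\|\le r\},$$
discarding empty sets, and let $W_j=\sup_{h\in H_j}\langle\sigma,h\rangle$.

Fix one pair $(a',u')$ satisfying the conditions defining $H_j$. Every other such pair has $\|a-a'\|\le4r$. Write $a+u=(a-a')+u+a'$. The three parts contribute at most $\mathfrak O(A-A)+16r^2$, $Cr^2$ and $0$ to $\mathbb EW_j$, where the second bound uses (F3). So $\mathbb EW_j\le Cr^2$.

The tail bound in (F3) and a union bound show that $W=\max_jW_j\ge0$ satisfies $\mathbb EW^2\le C(r^4+r^2\ln 2J)\le Cr^4$. If $h\in A+U$ has $\|h\|>r$, then $rh/\|h\|\in A+U$, so
$$\langle\sigma,h\rangle-\|h\|^2\le\|h\|W/r-\|h\|^2\le W^2/(4r^2).$$
Thus $\mathfrak O(A+U)\le\mathbb EW+\mathbb EW^2/(4r^2)\le Cr^2$. ∎

**Proof of Theorem 5.** Every argument of $\ell$ lies in $I=[-B-C_\theta,B+C_\theta]$. Let $\kappa=\min_I\ell''>0$, and extend $\ell$ affinely outside $I$ so that it is Lipschitz. Write $\Delta f=f-f^*$, $\Delta\theta=\theta-\theta^*$, and

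$$
h_j=\Delta\theta_j-\Delta f(x),\quad h_+=\mathbb 1[y<K](\Delta\theta_y-\Delta f(x)),\quad h_-=\mathbb 1[y>1](\Delta\theta_{y-1}-\Delta f(x)).
$$

As $g$ varies, each of these ranges over a convex class that contains $0$ and is bounded by $2(B+C_\theta)$. The derivative of $\mathcal S$ at $g^*$ toward $g$ is nonnegative, so Taylor's formula gives

$$
\mathcal E(g):=\mathcal S(g)-\mathcal S(g^*)\ge\frac\kappa2\begin{cases}\sum_jPh_j^2&\text{(AT)},\\ Ph_+^2+Ph_-^2&\text{(IT)}.\end{cases} \tag{8}
$$

Let $\Gamma(g)=(\mathcal S-\widetilde{\mathcal S})(g)-(\mathcal S-\widetilde{\mathcal S})(g^*)$. Since $\mathcal E(\tilde g)\le\Gamma(\tilde g)$,

$$
\mathcal E(\tilde g)\le2\sup_g\big[\Gamma(g)-\mathcal E(g)/2\big]. \tag{9}
$$

**AT loss.** We have $\Gamma=\Gamma_1+(1-\gamma)\Gamma_2+\gamma\Gamma_3$, where
$$\Gamma_1=(P-P_{\rm L})(\zeta_g-\zeta_{g^*}),\qquad\Gamma_2=(P-P_{\rm L})(\psi_g-\psi_{g^*})(\cdot,k),$$
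and $\Gamma_3$ is $\Gamma_2$ with $P_{\rm U}$ in place of $P_{\rm L}$. Put $E_i=\mathbb E\sup_g[\Gamma_i-\mathcal E/4]$. By (9), $\mathbb E\,\mathcal E(\tilde g)\le2(E_1+(1-\gamma)E_2+\gamma E_3)$.

By (7) and the definition of AT, each integrand is a sum over $j$ of Lipschitz functions of $h_j$. Use (8) and apply Lemma 7 for each $j$. This gives $E_1,E_2\le CK\mathfrak L(\mathcal F;n_{\rm L})$ and $E_3\le CK\mathfrak L(\mathcal F;n_{\rm U})$.

Alternatively, drop $-\mathcal E/4$ from $E_1$ and symmetrize. The integral in (7), combined with (3) for $a_i=|y_i-k|/n_{\rm L}$, gives $E_1\le C(R_k+\tau_k/\sqrt{n_{\rm L}})$.

**IT loss.** Here
$$\Gamma=(P-P_{\rm L})(\psi_g-\psi_{g^*})+\gamma(P_{\rm L}-P_{\rm U})(\psi_g-\psi_{g^*})(\cdot,k).$$
After inserting $P$, symmetrization and (3) bound the expected supremum of the second part by the $\gamma$ term of the theorem. By (8), (9) and Lemma 7, it remains to bound $\mathfrak O$ for the classes of $h_+$ and $h_-$ on an arbitrary sample of size $n=n_{\rm L}$.

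For $h_+$, discard the coordinates with $y_i=K$, which vanish. What remains is $A+U$, with $A=\{(-\Delta f(x_i))_i\}$ and $U=\{(\Delta\theta_{y_i})_i\}$. Take $r^2=n\mathfrak L(\mathcal F;n)+n^\beta$, so that $\mathfrak O(A-A)\le r^2$. Lemma 8, applied to the empirical law of the remaining labels, gives

$$
\int_0^r\sqrt{\ln\mathcal N(U,\varepsilon)}\,d\varepsilon\le Cn^{q/4}r^{1-q/2}\le Cr^2,
$$

because $\beta=q/(2+q)$. Lemma 9 yields $\mathfrak O(A+U)\le Cr^2$. The same argument applies to $h_-$. ∎

## Appendix D. Analysis of Minimax Rates (Proof of Theorem 6)

In this appendix, $c$ and $C$ are positive constants depending only on $\ell,C_w,C_\phi,C_\theta$.

### D.1 Upper Bounds

An $m$-dimensional subspace $H$ has $\mathfrak O(H)=m/4$. Hence $\mathfrak L(\mathcal F;n)\le(b+1)/(4n)$. We may also split a vector into its component along $(1,\dots,1)$ and the orthogonal part. The first contributes at most $1/4$ to $\mathfrak O$. The second contributes at most $2C_w\mathbb E\|\sum_i\sigma_i(x_i-\bar x)\|\le2B\sqrt n$, where $\bar x$ is the sample mean. Therefore

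$$
\mathfrak L(\mathcal F;n)\le C\min\{b/n,n^{-1/2}\}.
$$

**AT loss.** Since $Y$ is an integer, our choice of $k$ gives $|k-\mathbb EY|\le|Y-\mathbb EY|$ almost surely. Thus $\tau_k^2\le2\tau^2$. Also $R_k\le B\tau_k/\sqrt{n_{\rm L}}$. As $n\mathfrak L(\mathcal F;n)$ is nondecreasing, the last two terms in Theorem 5 sum to at most $2K\mathfrak L(\mathcal F;N)$ when $\gamma=n_{\rm U}/N$. This gives the upper bound in (5).

**IT loss.** Theorem 5 with $\gamma=0$ gives $C(\min\{b/n_{\rm L},n_{\rm L}^{-1/2}\}+n_{\rm L}^{\beta-1})$. The classes of $h_\pm$ lie in spaces of dimension at most $b+K$, so (8), (9) and Lemma 7 also give $C(b+K)/n_{\rm L}$. Use the second bound if $b\le\sqrt{n_{\rm L}}$ and $K\le n_{\rm L}^\beta$, and the first otherwise. Since $\beta<1/2$, this gives the upper bound in (6).

### D.2 Lower Bounds from the Decision Function

Take $\nu\in(0,1]$ and $n\ge1/\nu$, and set

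$$
s=\min\{b,\lfloor\sqrt{n\nu}\rfloor\},\qquad\varepsilon=\frac14\sqrt{\frac s{n\nu}}\le\frac1{4\sqrt s}.
$$

For $v\in\{\pm1\}^s$, let $W=\pm C_\phi e_r$ with probability $(1\pm v_r\varepsilon)/(2s)$, for $r\le s$. Let $Z$ be an independent sign. Under $P_v$, with probability $1-\nu$ we set $(X,Y)=(0,1)$. Otherwise $X=ZW$, with $Y=K$ if $Z=1$ and $Y=1$ if $Z=-1$. We use two versions:

- **(a)** $Z$ is uniform and $n=n_{\rm L}$. The law of $X$ does not depend on $v$.
- **(b)** $Z=-1$, $\nu=1$ and $n=N$.

In both versions the priors do not depend on $v$. The divergence of the full data between neighboring indices is at most $8n\nu\varepsilon^2/s=1/2$.

Let $\Lambda'=K-1$ for AT and $\Lambda'=1$ for IT. The risk has the form

$$
\mathcal S_v(w,\theta)=(1-\nu)\psi_{(0,\theta)}(0,1)+\nu\Lambda'\,\mathbb E_vL_\theta(w^\top W),
$$

where $L_\theta$ is an average of translates of $\ell$ by amounts at most $C_\theta$. As a function of $(v_rw_r)_{r\le s}$ and $\theta$, this risk is convex, is the same for all $v$, and is invariant under permuting $r$. Averaging over permutations gives a minimizer with $w_r=av_r$ for $r\le s$ and $w_r=0$ otherwise, where $a$ and $\theta$ do not depend on $v$.

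The number $a$ minimizes $(1+\varepsilon)L_\theta(C_\phi a)+(1-\varepsilon)L_\theta(-C_\phi a)$ over $|a|\le C_w/\sqrt s$. This function has derivative at most $-c\varepsilon$ at zero, and second derivative in $(0,C]$. Hence $a\ge\min\{c\varepsilon,C_w/\sqrt s\}\ge c'\varepsilon$.

The event $\{Y=1,X\ne0\}$ has probability at least $\nu/2$. Given this event, the law of $X$ dominates half the uniform law on $\{\pm C_\phi e_r\}_{r\le s}$. Under that uniform law, $\mathbb E(z-\Delta w^\top X)^2\ge C_\phi^2s^{-1}\sum_{r\le s}\Delta w_r^2$ for every $z\in\mathbb R$. So (8) gives

$$
\mathcal S_v(w,\theta)-\min_{\mathcal G}\mathcal S_v\ge\frac{c\nu\Lambda'}s\sum_{r\le s}(w_r-av_r)^2.
$$

By (F5), the minimax error is at least

$$
c\nu\Lambda'\varepsilon^2\ge c'\Lambda'\min\{b/n,\sqrt{\nu/n}\}.
$$

For AT, version (a) with $\nu=\tau^2/K^2$ has $\operatorname{Var}Y\le\tau^2$ and gives the first term of (5). Version (b) has $\operatorname{Var}Y=0$ and gives the second. For IT, version (a) with $\nu=1$ gives the first term of (6).

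### D.3 Lower Bound from the Thresholds

It remains to prove the second term of (6). Write $n=n_{\rm L}$. For $K\le10$ the first term already dominates it up to a constant, so assume $K\ge11$.

The distribution has three groups of classes. The first pushes the weight to the boundary of its range. The second balances the pressure that the first puts on the thresholds. The third carries the hidden signs.

**Construction.** We use inputs $x=(\xi/C_w)e_1$ with $|\xi|\le B$. Decision functions then take the form $f=\omega\xi$ with $\omega\in[-1,1]$. The function $u=-\ell'$ is positive and strictly decreasing. With $I$ as in Appendix C, put

$$
\eta=u(-B/2)-u(B/2),\qquad\bar u=\max_Iu,\qquad h=\frac{B\eta}{2\bar u}\le\frac B2,\qquad u_0=\frac{u(h)+u(-h)}2\ge u(B/2).
$$

For a small constant $c_0>0$, set

$$
s=\min\{\lfloor(K-3)/8\rfloor,\lfloor n^\beta\rfloor\},\quad M=4s+1,\quad J=K-M,\quad\varepsilon=c_0\sqrt{s/n}.
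$$

Note that $J-1\ge M$. For $v\in\{\pm1\}^s$, let the sequence $\mu_1,\dots,\mu_M$ consist of $\mu_1=0$ followed by $s$ blocks, of which the $r$th is

$$
\varepsilon\,(4r-1-v_r,\ \ 4r-1-v_r,\ \ 4r+1+v_r,\ \ 4r+1+v_r).
$$

The sequence is nondecreasing, is bounded by $6s\varepsilon\le6c_0$, and has a sum that does not depend on $v$. Define $P_v$ by normalizing the following masses.

| Class | Mass of each class | Law of $\xi$ |
|---|---|---|
| $1$ | $m_1=(\eta+u_0/M)/u(B)$ | $-B$ |
| $2,\dots,J$ | $1/(J-1)$ | $-B/2$ |
| $J+i$, for $1\le i\le M$ | $1/M$ | $\pm h$ with probability $(1\pm\mu_i)/2$ |

The total mass lies in $[2,C]$. Neither the priors nor the law of $X$ depend on $v$.

**A candidate minimizer.** Let $\mathbb E_\mu$ refer to $\xi=\pm h$ with probability $(1\pm\mu)/2$, and put

$$
G(z;\mu,\mu')=\mathbb E_\mu u(z-\xi)-\mathbb E_{\mu'}u(\xi-z).
$$

We have $G(0;0,0)=0$ and

$$
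\partial_\mu G=\tfrac12[u(z-h)-u(z+h)],\qquad\partial_{\mu'}G=\tfrac12[u(-z-h)-u(-z+h)].
$$

On $[0,C_\theta]\times[0,\frac12]^2$, these two derivatives and $-\partial_zG$ lie in $[c,C]$. So for small $c_0$ and $\mu,\mu'\in[0,6c_0]$, there is a unique root $z(\mu,\mu')\in[0,C(\mu+\mu')]$. It increases in each argument at a rate of at least $c$. Define

$$
\theta^v_1=\dots=\theta^v_J=0,\qquad\theta^v_{J+i}=z(\mu_i,\mu_{i+1})\quad(1\le i<M).
$$

This vector is ordered. Since $\beta(3/2+1/p)=1/2$,

$$
\|\theta^v\|_p\le CM^{1/p}s\varepsilon\le Cc_0\,s^{3/2+1/p}/\sqrt n\le Cc_0.
$$

Hence $\theta^v\in\Theta_p$ for small $c_0$.

**Optimality.** We show that $(\omega,\theta)=(1,\theta^v)$ minimizes the risk. Let $S$ be the risk computed with the unnormalized masses, and take all derivatives at this point. The three groups of classes give

$$
\partial_\omega S\le-Bm_1u(B)+B\eta/2+h\bar u\le0.
$$

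For $j>J$, we have $\partial_{\theta_j}S=0$ by the definition of the root. Put $\lambda_j=-\sum_{i\le j}\partial_{\theta_i}S$. For $1\le j<J$,

$$
\lambda_j=m_1u(B)-\frac{j\eta+u(B/2)}{J-1}\ge\frac{u_0}M-\frac{u(B/2)}{J-1}\ge0,
$$

while $\lambda_J=m_1u(B)-\eta-u_0/M=0$. Summation by parts gives, for every ordered $\theta$,

$$
\sum_j\partial_{\theta_j}S\cdot(\theta_j-\theta_j^v)=\sum_{j<J}\lambda_j(\theta_{j+1}-\theta_j)\ge0.
$$

Also $\partial_\omega S\cdot(\omega-1)\ge0$ for every $\omega\le1$. As $S$ is convex, $(1,\theta^v)$ is a minimizer.

**Reduction to testing.** Let $j_r$ be the first class of block $r$. The threshold $\theta^v_{j_r}$ equals $z(\mu,\mu)$ at $\mu=\varepsilon(4r-1-v_r)$. It depends only on $v_r$, and it moves by at least $c\varepsilon$ when $v_r$ changes.

Class $j_r$ has probability at least $c/s$. Within it, each value $\pm h$ has probability at least $1/4$, so $\mathbb E[(\Delta\theta_{j_r}-\Delta\omega\,\xi)^2\mid Y=j_r]\ge\Delta\theta_{j_r}^2/2$. By (8),

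$$
\mathcal S_v(g)-\min_{\mathcal G}\mathcal S_v\ge\frac cs\sum_{r\le s}(\theta_{j_r}-\theta^v_{j_r})^2.
$$

Changing one sign changes four of the $\mu_i$ by $2\varepsilon$ each, and leaves the law of the unlabeled sample unchanged. The divergence of the full data is therefore at most $Cn\varepsilon^2/s=Cc_0^2$, which is at most $1/2$ for small $c_0$. By (F5), the minimax error is at least

$$
c\varepsilon^2\ge c'\min\{K,n^\beta\}/n.
$$

This is the second term of (6). A maximum of two lower bounds is at least half their sum, so (5) and (6) follow. ∎
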